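# How Much Sparsity Can a Rotation Create for the Fisher Linear Discriminant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear discriminant analysis needs a sparse discriminant. Hao, Dong and Fan proposed to obtain one by rotating the data to the principal components of the total covariance. We ask how much of the sparsity seen after such a rotation was already there before it. We consider two normal classes in dimension $p$, with arbitrary means and an arbitrary common covariance. Whatever a rotation-invariant classifier achieves with $n$ observations is nearly achieved by Fisher's rule on order $\sqrt{np}$ of the original features. For linear rules we find the asymptotically exact constant. If the rotation is estimated consistently, $2n+6$ features suffice. We also determine how many observations a rotation can save. Without rotating, the $\ell_1$-constrained classifier ROAD matches every invariant classifier with order $n^{1/3}p^{2/3}$ observations, and Fisher's rule on a randomly drawn subset of features does so with order $\sqrt{np}$. These orders carry no logarithmic factors, and the rotate-and-solve procedure itself shows that they cannot be lowered.

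## 1 Introduction

Linear discriminant analysis (LDA) separates two equally likely classes $N(\mu_1,\Sigma)$ and $N(\mu_2,\Sigma)$ in $\mathbb R^p$ by a hyperplane. We assume only that $\Sigma$ is positive definite and $\delta=\mu_1-\mu_2\neq0$. The optimal hyperplane passes through $\mu=(\mu_1+\mu_2)/2$ and has normal vector $\beta=\Sigma^{-1}\delta$. The quality of a direction $w\ne0$ is measured by

$$
\gamma(w)=\frac{(w^\top\delta)^2}{w^\top\Sigma w}
\qquad\text{or}\qquad
R^2(w)=\frac{\gamma(w)}{4+\gamma(w)}. \tag{1.1}
$$

The second quantity is the squared correlation between $w^\top X$ and the class label. The best rule based on $w^\top X$ has error $B(\gamma(w))$, where $B(x)=\Phi(-\sqrt x/2)$. The Bayes error is $B(\gamma)$, where $\gamma=\gamma(\beta)$.

In practice one has $n=n_1+n_2$ observations, which give the maximum likelihood estimates $\hat\mu$, $\hat\delta$ and $\hat\Sigma$. Standard LDA fails when $p\gg n$ (Bickel and Levina, 2004). Methods such as LPD (Cai and Liu, 2011) and ROAD (Fan, Feng and Tong, 2012) succeed when $\beta$ is sparse. For a dense $\beta$, Hao, Dong and Fan (2015) introduced the rotate-and-solve (RS) procedure. It expresses the data in the eigenvectors of $\hat\Sigma^{tot}_\rho=\hat\Sigma+\rho\hat\delta\hat\delta^\top$, $\rho>0$, and then applies a sparse method. They proved that the population rotation, based on $\Sigma^{tot}_\rho=\Sigma+\rho\delta\delta^\top$, leaves at most $k+1$ nonzero entries in $\beta$ when $\Sigma$ has $k$ spikes. Their experiments show large gains for the sample rotation.

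An oracle can rotate any $\beta$ onto a coordinate axis, but a rotation learned from $n$ observations is more limited. This suggests a question. If RS works, how far from sparse can the original problem have been, and how many more observations would a sparse method have needed without the rotation?

The opposite comparison is well understood. Rotation-invariant methods can need order $p$ observations on problems that sparse methods solve with order $\log p$ (Ng, 2004). See Warmuth et al. (2025) and Ghosh et al. (2026) for recent results of this kind. Kolesár, Müller and Roelsgaard (2023) show that a random rotation destroys the sparsity of a coefficient vector. One might therefore expect an equally large separation in our direction.

There is also evidence against this expectation. De Mol, Giannone and Reichlin (2008) observed that the lasso forecasts about as well as principal components on collinear data. Dalalyan, Hebiri and Lederer (2017) proved that correlation can help the lasso, and Lecué and Shang (2026) give instance-dependent rates for it. Belhadji, Bardenet and Chainais (2020) compare randomly selected features with principal components. To our knowledge, no earlier result compares sparse rules with all invariant classifiers on every instance.

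In this paper we show that the separation in our direction is much smaller, and we find its size. A problem that an invariant method learns from $n$ observations has a nearly equivalent rule on order $\sqrt{np}$ features, in every orthonormal basis. The table lists the sample sizes with which unrotated methods match an invariant method that uses $n$ observations, up to any fixed additive error.

| Unrotated method | Instances | Order of sample size |
|---|---|---|
| ROAD | all | $n^{1/3}p^{2/3}$ |
| LDA on a drawn subset | all | $\sqrt{np}$ |
| LDA on a drawn subset | spiked, with a consistently estimated rotation | $n$ |

Hao, Dong and Fan explain the success of RS through consistency of the leading sample eigenvectors. The last line shows that a gain in the order of the sample size is possible only when this consistency fails.

Our main tool for finding sparse rules is volume sampling (Deshpande et al., 2006). Its connection with ridge regularization is due to Mutný, Dereziński and Krause (2020). We combine it with bounds on what $n$ observations can reveal to an invariant method.

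Section 2 gives the results on sparsity, and Section 3 those on sample size. Section 4 shows that they are sharp. The proofs are in the appendix. We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, $\|w\|_A^2=w^\top Aw$, and $A_T$ for a principal submatrix. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants depending only on $\varepsilon$.

## 2 Sparsity before the rotation

For $T\subset\{1,\dots,p\}$, let $\gamma_T=\delta_T^\top\Sigma_T^{-1}\delta_T$. Define

$$
\gamma_s=\max_{|T|\le s}\gamma_T=\max_{\|w\|_0\le s}\gamma(w),\qquad R_s^2=\frac{\gamma_s}{4+\gamma_s}.
$$

Thus $B(\gamma_s)$ is the least error of any rule that uses $s$ of the original features. This is the notion of sparsity that matters for classification. It does not require any entry of $\beta$ to be small.

Let $V$ be the span of the differences of the training vectors. It is the range of $\hat\Sigma^{tot}_\rho$ for every $\rho>0$. Hence RS returns a direction in $V$ whenever its second stage ignores the rotated features that are constant on the sample. More generally, every estimated direction that is translation invariant and orthogonally equivariant lies in $V$. This is because reflection in the affine hull of the sample fixes the sample. The first theorem allows even an oracle to choose the direction in $V$.

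**Theorem 1.** For all $\Sigma$ and $\delta$, and all $s$ with $2n+12\le s\le p$,

$$
\mathbb E\max_{w\in V}R^2(w)\le\frac12\left(1+\sqrt{1+\frac{np}{(s-2n-11)^2}}\right)R_s^2. \tag{2.1}
$$

The factor tends to one when $s/\sqrt{np}\to\infty$. For example, take $n=38$ and $p=7129$, the dimensions of the leukemia training set considered by Hao, Dong and Fan. In any normal model of this size, some $1128$ features retain at least $94\%$ of the expected $R^2$ of every RS rule. Theorem 6 below shows that the factor in (2.1) is asymptotically exact.

Far fewer features are needed when $V$ nearly contains $\beta$.

**Theorem 2.** For all $\Sigma$ and $\delta$,

$$
R^2_{2n+6}\ge R^2(\beta)\,\mathbb E\cos^2\angle(\beta,V).
$$

Suppose that the eigenvalues of $\Sigma$ satisfy $\lambda_1\ge\dots\ge\lambda_k>\lambda_{k+1}=\dots=\lambda_p$, with $k+2\le n$. Let $U_1$ and $\hat U_1$ hold the $k+1$ leading eigenvectors of $\Sigma^{tot}_\rho$ and $\hat\Sigma^{tot}_\rho$. The columns of $\hat U_1$ lie in $V$. The vector $\beta$ lies in the column space of $U_1$ (Hao, Dong and Fan, 2015, proof of Theorem 1). This gives the following corollary.

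**Corollary 1.** In the spiked model,

$$
R^2_{2n+6}\ge\left(1-\mathbb E\|\hat U_1\hat U_1^\top-U_1U_1^\top\|^2\right)R^2(\beta).
$$

We next allow nonlinear rules. A classifier is a measurable function $\psi(X_1,\dots,X_n;X_0)\in[0,1]$, the probability of assigning a new point $X_0$ to class 1. It is *invariant* if it is unchanged when one rigid motion, possibly a reflection, is applied to all $n+1$ points. Examples are RS with ROAD as the second stage (RS-ROAD), nearest neighbors, and support vector machines with radial kernels.

Let $\mathcal E_n=\mathcal E_n(\Sigma,\delta)$ be the infimum of the expected error over all invariant classifiers based on $n$ observations. The infimum is taken separately at each $(\Sigma,\delta)$, so it covers every choice of tuning parameters.

**Theorem 3.** For all $\Sigma$, $\delta$ and $s\ge1$,

$$
B(\gamma_s)\le\mathcal E_n+C\,\frac{\sqrt{np}}{s}.
$$

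The quantity $\mathcal E_n$ does not depend on the choice of orthonormal basis, and neither do the expectations in Theorems 1 and 2. All three theorems therefore hold in every basis, including one chosen with knowledge of $(\Sigma,\delta)$ to make the problem as dense as possible.

## 3 Solving without rotating

We now show that the rules found in Section 2 can be matched from data. The unrotated method receives $N$ observations, $N/2$ from each class. In this section, hats refer to that sample.

ROAD computes

$$
\hat w_c\in\arg\min\{w^\top\hat\Sigma w:\ w^\top\hat\delta=1,\ \|w\|_1\le c\} \tag{3.1}
$$

and assigns $X_0$ to class 1 when $\hat w_c^\top(X_0-\hat\mu)\ge0$. If there are several minimizers, we take one of least $\ell_1$-norm. If (3.1) is infeasible, the rule guesses at random.

**Theorem 4.** Let $\varepsilon>0$ and $N\ge C_\varepsilon n^{1/3}p^{2/3}$. For all $\Sigma$ and $\delta$, there is a nonrandom $c$ for which ROAD has expected error at most $\mathcal E_n+\varepsilon$.

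A different sparse method needs fewer observations. It uses the same matrix as RS, but draws a principal minor of it and does not rotate. Put $\hat M=\hat\Sigma^{tot}_{1/4}$, the covariance matrix of the sample with the labels ignored. The *draw-and-solve* procedure with $s\le p$ features is as follows.

**Stage one:** Draw a set $T$ of $s$ features with probability proportional to $\det\hat M_T$.

**Stage two:** Apply standard LDA to the features in $T$, using the same data.

Stage one can be carried out in polynomial time (Deshpande and Rademacher, 2010).

**Theorem 5.** Let $\varepsilon>0$ and $N\ge C_\varepsilon s$. For all $\Sigma$ and $\delta$, the expected error of draw-and-solve is at most

(a) $\mathcal E_n+\varepsilon$, if $s\ge\min\{p,C_\varepsilon\sqrt{np}\}$;

(b) $B(\gamma)+C\,\mathbb E\sin^2\angle(\beta,V)+\varepsilon$, if $s\ge\min\{p,C_\varepsilon n\}$.

In (b), $V$ is formed from $n$ observations.

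**Remark 1** (Consistent rotations). Suppose that, in the spiked model, $\|\hat U_1\hat U_1^\top-U_1U_1^\top\|\to0$ in probability with $n$ observations. By (b), draw-and-solve with a suitable $s$ attains the Bayes error asymptotically whenever $N/n\to\infty$, however slowly and however large $p$ is.

**Remark 2** (Scope). Theorems 4 and 5 compare errors up to a fixed $\varepsilon$. They do not compare rates of convergence as $\varepsilon\to0$. The radius $c$ in Theorem 4 depends on the parameters. The matching lower bound below holds for all $c$ simultaneously.

## 4 Toy models and sharpness

Throughout this section, $n\to\infty$, $p/n\to\infty$, and all samples are balanced. RS-ROAD is run with the smallest feasible $c$. It then keeps the one rotated feature with the largest absolute difference of sample means.

### 4.1 The constant in Theorem 1

The extremal example is the first toy model of Hao, Dong and Fan, with a suitable signal strength.

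**Theorem 6.** Fix $\rho>1/4$ and $t>0$, and let $s/\sqrt{np}\to t$. Let $\Sigma=I$, and let $\delta$ have equal entries with $\|\delta\|_2^2=4(t+\sqrt{1+t^2})\sqrt{p/n}$. Then the RS-ROAD direction $\hat w$ satisfies

$$
\frac{\mathbb E R^2(\hat w)}{R_s^2}\to\frac12\left(1+\sqrt{1+t^{-2}}\right).
$$

### 4.2 The orders in Theorems 3–5

**Theorem 7.** Fix $\gamma>4$ and take $\rho=1/4$. In each case below there are parameters with $\delta^\top\Sigma^{-1}\delta=\gamma$ and the stated properties.

(a) Let $s=o(\sqrt{np})$. The expected error of RS-ROAD with $n$ observations tends to the Bayes error $B(\gamma)$, while $B(\gamma_s)\to1/2$. Here $\Sigma$ is a multiple of an equicorrelation matrix.

(b) Let $n\le N=o(n^{1/3}p^{2/3})$. The expected error of RS-ROAD with $n$ observations tends to $B(\gamma)$. The infimum over $c$ of the conditional error of ROAD with $N$ observations tends to $1/2$ in probability.

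(c) Statement (b) also holds with a $\Sigma$ of constant diagonal, if the second stage of RS keeps the one rotated feature with the largest absolute $t$-statistic.

Part (a) shows that the order in Theorem 3 is exact. It also shows that no method keeping at most $N$ original features can improve the order in Theorem 5(a). Part (b) shows that the order in Theorem 4 is exact. Part (c) shows that the failure of ROAD persists when all features have the same scale.

Take $s\ge2n+6$ in (a). Theorem 2 then implies that $\beta$ is asymptotically orthogonal to $V$, and hence to every sample principal component. RS nevertheless attains the Bayes error.

## 5 Appendix

We take $\mu=0$ and write $M=\Sigma+\delta\delta^\top/4$, so that $R^2(w)=(w^\top\delta)^2/(4w^\top Mw)$. For $u>0$ define

$$
d_k(u)=\sum_{j=1}^p\Big(\frac{\lambda_j}{\lambda_j+u}\Big)^k\quad(k=1,2),\qquad \phi(u)=\delta^\top(\Sigma+uI)^{-1}\delta .
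$$

Each $d_k$ decreases continuously from $p$ to $0$, and $d_1^2\le p\,d_2$. Dividing the data by $\sqrt u$ reduces any given $u$ to $1$. This changes none of our claims, except that it rescales $c$ in (3.1). The letters $g$ and $G$ denote vectors and matrices with independent standard normal entries.

Before proving Theorem 1 we need three lemmas. The first is a fixed-size version of Theorem 1 of Mutný, Dereziński and Krause (2020). The exact formula in its proof appears in Rodomanov and Kropotov (2020).

**Lemma 1.** Let $K\succ0$, $s\le p$ and $\operatorname{tr}K(K+uI)^{-1}\le s-1$. Draw $T$ of size $s$ with probability proportional to $\det K_T$. Then, for every $x$,

$$
\mathbb E\,x_T^\top K_T^{-1}x_T\ge x^\top(K+uI)^{-1}x.
$$

**Proof of Lemma 1.** We have $\det(K+xx^\top)_T=(1+x_T^\top K_T^{-1}x_T)\det K_T$. The sum of the principal minors of order $s$ is invariant under orthogonal conjugation. The expectation is therefore unchanged when $(K,x)$ is rotated, and we may take $K=\operatorname{diag}(k_j)$. It then equals

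$$
\sum_j\frac{x_j^2}{k_j}\,\mathbb P(j\in T)=\sum_j\frac{x_j^2}{k_j+e_s(k_{-j})/e_{s-1}(k_{-j})},
$$

where $e_s(k_{-j})$ is the elementary symmetric polynomial in the $k_i$, $i\ne j$.

Let $S$ be a sum of independent Bernoulli variables with means $k_i/(k_i+u)$, $i\neq j$. Then

$$
\frac{e_s(k_{-j})}{e_{s-1}(k_{-j})}=u\,\frac{\mathbb P(S=s)}{\mathbb P(S=s-1)}.
$$

The law of $S$ is unimodal, with a mode within distance one of its mean (Darroch, 1964). Since $\mathbb ES<s-1$, the last display is at most $u$. ∎

Taking $K=\Sigma$ and $x=\delta$, and using the Sherman–Morrison formula, we find that $d_1(u)\le s-1$ implies

$$
\gamma_s\ge\phi(u),\qquad R_s^2\ge\frac{\phi(u)}{4+\phi(u)}=\tfrac14\,\delta^\top(M+uI)^{-1}\delta. \tag{5.1}
$$

**Lemma 2.** Let $K\succeq0$ have eigenvalues $k_j$, let $L>0$, and let $r$ be an integer with $n\le r\le\sum_j\min(k_j/L,1)$. Let $G$ be $p\times n$, and let $W_r$ be a standard $n\times n$ Wishart matrix with $r$ degrees of freedom. If $F\ge0$ is convex and decreasing on positive definite matrices, then

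$$
\mathbb EF(G^\top KG)\le\mathbb EF(LW_r).
$$

**Proof of Lemma 2.** Take $K$ diagonal. The vector $(k_j/L)$ dominates a vector in $[0,1]^p$ with sum $r$. Such a vector is a convex combination of indicators of sets of size $r$. Now use monotonicity and Jensen's inequality. ∎

The next lemma bounds the expected projection onto the span of a sample. Dereziński et al. (2020) give a two-sided approximation of the same form, for centered vectors with $\operatorname{tr}K/\|K\|>n$. Strong spikes violate that condition. The one-sided bound below allows arbitrary spikes and an arbitrary mean.

**Lemma 3.** Let $Z_1,\dots,Z_n$ be independent $N(\nu,K)$ vectors, and let $P$ be the projection onto their span. Put $S=K+\nu\nu^\top$. Suppose that the eigenvalues $k_j$ of $K$ satisfy

$$
\sum_j\min(k_j,L)-(n+5)L\ge n/\kappa
$$

for some $L,\kappa>0$. Then $\mathbb EP\preceq\kappa S(I+\kappa S)^{-1}$.

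**Proof of Lemma 3.** Fix $\theta$, and put $b=(I+\kappa S)^{-1}\theta$ and $Z=(Z_1,\dots,Z_n)$. Let $Q$ project onto the orthogonal complement of the three vectors $\nu$, $Kb$ and $\theta-b$. Then $QZ$ is centered, and it is independent of $Z^\top b$ because $QKb=0$.

By interlacing, Lemma 2 applies to $QKQ$ with an integer $r>\sum_j\min(k_j/L,1)-4$. In particular $L(r-n-1)>n/\kappa$. The matrix $\mathbb E(Z^\top QZ)^{-1}$ is a multiple of the identity, and $\mathbb E\operatorname{tr}W_r^{-1}=n/(r-n-1)$. Hence

$$
\mathbb E(Z^\top QZ)^{-1}\preceq(\kappa/n)I.
$$

Put $v=QZ(Z^\top QZ)^{-1}Z^\top b$. By independence, $\mathbb E\|v\|_2^2\le\kappa\,b^\top Sb$. Since $Z^\top v=Z^\top b$, we have $P\theta=P(\theta-b+v)$. Since also $v\perp\theta-b$,

$$
\mathbb E\|P\theta\|_2^2\le\|\theta-b\|_2^2+\kappa\,b^\top Sb=\theta^\top\kappa S(I+\kappa S)^{-1}\theta. \qquad ∎
$$

**Proof of Theorem 1.** After a change of sign in class 2, the $X_i$ are independent $N(\delta/2,\Sigma)$ vectors whose span contains $V$. Rescale so that $d_1(1)=d:=s-1$.

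We apply Lemma 3 to $Z_i=M^{1/2}X_i$. Here $S=M^2$ and $K=M^{1/2}\Sigma M^{1/2}$. The eigenvalues of $K$ are those of $\Sigma^{1/2}M\Sigma^{1/2}\succeq\Sigma^2$. Thus $k_j\ge a_j^2$, where $a_j=\lambda_j/(\lambda_j+1)$.

Put $\bar a=d/p$ and $L=2\bar a$. Both $a_j^2$ and $L$ are at least $2\bar aa_j-\bar a^2$. Therefore

$$
\sum_j\min(k_j,L)-(n+5)L\ge\frac{d(d-2n-10)}p\ge\frac n\kappa,\qquad \kappa=\frac{np}{(s-2n-11)^2}.
$$

With $\theta=M^{-1/2}\delta/2$, Lemma 3 gives

$$
\mathbb E\max_{w\in V}R^2(w)\le\mathbb E\|P\theta\|_2^2\le\tfrac14\,\delta^\top\kappa M(I+\kappa M^2)^{-1}\delta .
$$

Let $h=(1+\sqrt{1+\kappa})/2$. The quadratic $(h-1)\kappa x^2-\kappa x+h$ has zero discriminant, so $\kappa x/(1+\kappa x^2)\le h/(x+1)$ for all $x>0$. The last display is thus at most $h\,\delta^\top(M+I)^{-1}\delta/4$. By (5.1), this is at most $hR_s^2$. ∎

**Proof of Theorem 2.** We may assume $2n+6\le p$. Rescale so that $d_1(1)=2n+5$. Since $\sum_j\min(\lambda_j,1)\ge2n+5$, Lemma 3 applies to the signed $X_i$ with $L=\kappa=1$ and $S=M$.

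Let $(\eta_j,u_j)$ be the eigenpairs of $M$. Let $\eta$ take the value $\eta_j$ with probability $(u_j^\top\beta)^2/\|\beta\|_2^2$. Lemma 3 gives

$$
\mathbb E\cos^2\angle(\beta,V)\le\mathbb E\frac{\eta}{1+\eta}.
$$

Now $\delta$ is proportional to $M\beta$, and $R^2(\beta)=\delta^\top M^{-1}\delta/4$. Hence

$$
\frac{\phi(1)/(4+\phi(1))}{R^2(\beta)}=\frac{\mathbb E[\eta^2/(1+\eta)]}{\mathbb E\eta}\ge\mathbb E\frac{\eta}{1+\eta}\ge\mathbb E\cos^2\angle(\beta,V). \tag{5.2}
$$

The first inequality holds because two increasing functions of $\eta$ have nonnegative covariance. Now apply (5.1). ∎

An invariant classifier sees the length of the new point as well as its projection onto the sample, so Lemma 3 is not enough for Theorem 3. We show instead that the class means of the new point can be moved closer together with little effect on the classifier.

**Lemma 4.** For every $u>0$,

$$
\mathcal E_n\ge B(\phi(u))-C\sqrt{n/d_2(u)}.
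$$

**Proof of Lemma 4.** Take $u=1$, and write $m=d_2(1)$ and $\phi=\phi(1)$. We may assume that $m/n$ exceeds a large constant. Put

$$
A=\Sigma(\Sigma+I)^{-1},\qquad b=(\Sigma+I)^{-1}\delta.
$$

Then $A\preceq I$, $A\preceq\Sigma$, $\|A\|_F^2=m$, $\delta-b=\Sigma b$ and $\phi=\|b\|_\Sigma^2+\|b\|_2^2$.

An invariant $\psi$ is a function of the Gram matrix of $X=(X_0,X_1,\dots,X_n)$. By approximation in $L^1$, it suffices to treat a smooth, compactly supported function with values in $[0,1]$. Let $y=\pm1$ be the label of $X_0$, with $y=1$ for class 1. Let $F=1-\psi$ if $y=1$, and $F=\psi$ otherwise.

For $0\le h\le1$, let $\ell(h)=\mathbb EF$ when the training law is unchanged and

$$
X_0\sim N\big(y(\delta-hb)/2,\ \Sigma\big).
$$

Then $\ell(0)$ is the error of $\psi$. No rule beats the Bayes rule at $h=1$, so $\ell(1)\ge B(\|b\|_\Sigma^2)\ge B(\phi)$.

*Step 1: the smallest singular value.* Let $\sigma$ be the smallest singular value of $W=A^{1/2}X$. Since $\Sigma\succeq A$, we can write $W=W'+AG$ with $G$ independent of $W'$. Let $Q$ project onto the orthogonal complement of the columns of $W'$. Then

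$$
W^\top W\succeq G^\top AQAG,\qquad AQA\preceq I,\qquad \operatorname{tr}AQA\ge m-n-1.
$$

Apply Lemma 2 conditionally on $W'$, with $n+1$ columns, $L=1$, $r=\lfloor m/2\rfloor$ and the function $\lambda_{\min}^{-4}$. For a $k\times k$ Wishart matrix with $r\ge k+4$,

$$
\mathbb P\Big\{\lambda_{\min}(W_r)^{-1/2}\ge\frac{e\sqrt r}{r-k+1}\,t\Big\}\le t^{-(r-k)},\qquad t\ge1
$$

(Halko, Martinsson and Tropp, 2011, Proposition 10.4). It follows that $\mathbb E\sigma^{-8}\le Cm^{-4}$, uniformly in $h$.

*Step 2: integration by parts.* Write $X_0=X_0'+A^{1/2}g$, with $g$ independent of everything else, and put $\theta=A^{-1/2}b$. Then

$$
\ell'(h)=-\tfrac12\mathbb E[y\,\theta^\top\nabla_gF].
$$

Given $y$, the function $F$ depends only on the Gram matrix. Hence $\nabla_gF$ lies in the column space of $W$. We may therefore replace $\theta$ by its projection $v$ onto that space.

Let $\Pi$ project onto the last $n$ columns of $W$, and put $q=(I-\Pi)A^{1/2}X_0$. Then

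$$
v=\Pi\theta+\frac{q^\top\theta}{\|q\|_2^2}\,q,\qquad
\nabla_gv=\left\{\frac{q\theta^\top}{\|q\|_2^2}+\frac{q^\top\theta}{\|q\|_2^2}\Big(I-\frac{2qq^\top}{\|q\|_2^2}\Big)\right\}(I-\Pi)A .
$$

We have $\|q\|_2\ge\sigma$, $W^\top\theta=X^\top b$ and $\|A\theta\|_2\le\|b\|_2$. Also, $\|\Pi\theta\|_2$ and $|q^\top\theta|/\|q\|_2$ are both at most $\|v\|_2$. Thus

$$
\|v\|_2\le\frac{\|X^\top b\|_2}{\sigma},\qquad\|\nabla_gv\|_F\le\frac{\|b\|_2+2\sqrt m\,\|v\|_2}{\sigma}.
$$

Given $y$, the entries of $X^\top b$ are normal, with variance at most $\phi$ and mean at most $\phi/2$ in absolute value. Step 1 and the Cauchy–Schwarz inequality give

$$
\mathbb E\|v\|_2^2+\mathbb E\|\nabla_gv\|_F^2\le J:=C(\phi+\phi^2)\,n/m .
$$

As a function of $g$, the field $v$ is bounded, and it is smooth off an affine subspace of codimension $p-n\ge2$. Its derivative is square integrable, so it belongs to the Gaussian Sobolev space. For such fields, $\mathbb E_g[v^\top\nabla_gF]=\mathbb E_g[F(g^\top v-\operatorname{div}v)]$ and

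$$
\mathbb E_g(g^\top v-\operatorname{div}v)^2\le\mathbb E_g\|v\|_2^2+\mathbb E_g\|\nabla_gv\|_F^2
$$

(Nualart, 2006, Proposition 1.3.1). Since $F^2\le F$, we obtain $|\ell'(h)|\le\frac12\sqrt{J\ell(h)}$.

*Step 3: conclusion.* Integration gives $\sqrt{\ell(0)}\ge\sqrt{B(\phi)}-\sqrt J/4$. Hence $\ell(0)\ge B(\phi)-\frac12\sqrt{JB(\phi)}$. The lemma follows because $(\phi+\phi^2)B(\phi)$ is bounded. ∎

**Proof of Theorem 3.** The cases $s=1$ and $s\ge p$ are trivial. Otherwise choose $u$ with $d_1(u)=s-1$. Then $d_2(u)\ge(s-1)^2/p$. Combine (5.1) with Lemma 4. ∎

For Theorems 4 and 5 we use Lemma 4 in the following form. For each $\varepsilon>0$ there is $u>0$ with

$$
d_2(u)\le Cn/\varepsilon^2\qquad\text{and}\qquad B(\phi(u))\le\mathcal E_n+\varepsilon. \tag{5.3}
$$

If $Cn/\varepsilon^2<p$, solve $d_2(u)=Cn/\varepsilon^2$. Otherwise take $u$ small, since $B(\phi(u))\to B(\gamma)\le\mathcal E_n$ as $u\to0$.

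We also use the inequality

$$
\Phi\big(-f/2+z(2+f)\big)\le B(f^2)+Cz\qquad(f,z\ge0). \tag{5.4}
$$

It is trivial for $z\ge1/8$, and follows from the mean value theorem for $z<1/8$.

Let $\|\cdot\|_*\ge\|\cdot\|_\Sigma$ be a norm, and define

$$
\omega=\mathbb E\sup_{\|w\|_*\le1}g^\top\Sigma^{1/2}w,\qquad
\zeta=\sup_{\|w\|_*\le1}\max\Big\{\big|\|w\|_{\hat\Sigma}-\|w\|_\Sigma\big|,\ |w^\top(\hat\delta-\delta)|,\ |w^\top\hat\mu|\Big\}.
$$

For a symmetric set $K$ and an $r\times p$ matrix $G$, the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1) states that

$$
\mathbb E\sup_{x\in K}\big|\|Gx\|_2-\sqrt r\|x\|_2\big|\le C\,\mathbb E\sup_{x\in K}g^\top x.
$$

Taking $r=N-2$, and using the normal laws of $\hat\delta$ and $\hat\mu$, we get

$$
\mathbb E\zeta\le C\omega/\sqrt N. \tag{5.5}
$$

**Lemma 5.** Let $w_0^\top\delta=1$, $\|w_0\|_*\le1/f$ and $\zeta\le\min(1,f)/8$. Suppose that

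$$
\hat w^\top\hat\delta=1,\qquad\|\hat w\|_{\hat\Sigma}\le\frac{\|w_0\|_{\hat\Sigma}}{w_0^\top\hat\delta},\qquad\|\hat w\|_*\le\max\{\|\hat w\|_\Sigma,1/f\}.
$$

Then the rule with normal vector $\hat w$ through $\hat\mu$ has conditional error at most $B(f^2)+C\zeta$.

**Proof of Lemma 5.** The second condition gives $\|\hat w\|_{\hat\Sigma}\le(1+\zeta)/(f-\zeta)$. By the third, either $\|\hat w\|_*\le1/f$ or $\|\hat w\|_*=\|\hat w\|_\Sigma\le\|\hat w\|_{\hat\Sigma}/(1-\zeta)$. In both cases

$$
\|\hat w\|_*\le L:=\frac{1+\zeta}{(1-\zeta)(f-\zeta)},\qquad \zeta L<\tfrac13.
$$

Both $\hat w^\top(\mu_1-\hat\mu)$ and $\hat w^\top(\hat\mu-\mu_2)$ are at least $(1-3\zeta L)/2>0$. The error is therefore at most $\Phi(-1/(2L)+3\zeta/2)$. Since $1/L\ge f-\zeta(1+2f)$, inequality (5.4) applies. ∎

In the next two proofs we rescale so that $u=1$, and set

$$
f=\sqrt{\phi(1)},\qquad w_0=(\Sigma+I)^{-1}\delta/f^2.
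$$

Then $w_0^\top\delta=1$ and $\|w_0\|_\Sigma^2+\|w_0\|_2^2=1/f^2$.

**Proof of Theorem 4.** Assume $\varepsilon<1$ and choose $u$ by (5.3). If $f\le\varepsilon$, take $c=0$. The error is then $1/2\le B(f^2)+\varepsilon$. Otherwise take

$$
c=2\sqrt p/f,\qquad\|w\|_*=\max\{\|w\|_\Sigma,\ \|w\|_1/(2\sqrt p)\}.
$$

We have $\|w_0\|_1\le\sqrt p/f$. When $\zeta\le\min(1,f)/8$, the vector $w_0/(w_0^\top\hat\delta)$ is feasible in (3.1), so Lemma 5 applies to $\hat w_c$. By Markov's inequality and (5.5), the expected error is at most

$$
B(f^2)+\frac{C\omega}{\varepsilon\sqrt N}.
$$

In view of (5.3), it remains to prove that

$$
\omega\le Cm^{1/6}p^{1/3},\qquad m=d_2(1). \tag{5.6}
$$

Split $\Sigma=\Sigma_++\Sigma_-$ according to whether the eigenvalues exceed $1$. Let $P_+$ project onto the range of $\Sigma_+$, and put $\sigma_j^2=(\Sigma_-)_{jj}$. Then

$$
\operatorname{rank}P_+\le4m,\qquad \sum_j\sigma_j^4\le\|\Sigma_-\|_F^2\le4m.
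$$

For $\tau>0$, let $K=\{z:\|\Sigma_-^{1/2}z\|_\infty\le\tau\}$. For all $x>0$ we have $-\log\mathbb P(|g_1|\le x)\le Cx^{-4}$. The inequality of Šidák (1967) therefore gives

$$
\mathbb P(g\in K)\ge\prod_j\mathbb P(\sigma_j|g_1|\le\tau)\ge\exp(-Cm/\tau^4).
$$

The distance to $K$ is 1-Lipschitz, so Gaussian concentration gives

$$
\mathbb P(g\in K)\le\exp\{-(\mathbb E\operatorname{dist}(g,K))^2/2\}.
$$

Hence $\mathbb E\operatorname{dist}(g,K)\le C\sqrt m/\tau^2$. For $\|w\|_*\le1$,

$$
g^\top\Sigma^{1/2}w\le\|P_+g\|_2+\operatorname{dist}(g,K)+2\sqrt p\,\tau .
$$

Taking $\tau=(m/p)^{1/6}$ and using $m\le p$ proves (5.6). Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

**Proof of Theorem 5.** We may assume that $N/s$ exceeds a large constant. Let $\pi(T)\propto\det M_T$ and $\hat\pi(T)\propto\det\hat M_T$ be laws on sets of size $s$.

*Step 1: $\hat\pi$ is close to $\pi$.* For fixed $T$, put

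$$
Z_T=\frac{\det\hat M_T}{\det M_T}=\frac{\det\hat\Sigma_T}{\det\Sigma_T}\cdot\frac{4+\hat\gamma_T}{4+\gamma_T},\qquad\hat\gamma_T=\hat\delta_T^\top\hat\Sigma_T^{-1}\hat\delta_T .
$$

The first factor is distributed as $N^{-s}\prod_{i=1}^s\chi^2_{N-1-i}$, with independent terms. Its mean $\bar z$ does not depend on $T$. Its variance divided by $\bar z^2$ is

$$
\prod_{i=1}^s\Big(1+\frac2{N-1-i}\Big)-1\le\frac{Cs}N.
$$

Next, $\hat\gamma_T$ is distributed as $N\|\theta+2g/\sqrt N\|_2^2/\chi^2_{N-1-s}$. Here $\theta\in\mathbb R^s$ satisfies $\|\theta\|_2^2=\gamma_T$, and the numerator and denominator are independent. So the second factor is within $C\sqrt{s/N}$ of $1$ in $L^2$.

By Cauchy–Schwarz, $\mathbb E|Z_T/\bar z-1|\le C\sqrt{s/N}$. Since $\hat\pi(T)\propto\pi(T)Z_T/\bar z$,

$$
\mathbb E\sum_T|\hat\pi(T)-\pi(T)|\le2\sum_T\pi(T)\,\mathbb E|Z_T/\bar z-1|\le C\sqrt{s/N}.
$$

At a cost of $C\sqrt{s/N}$ in expected error, we may therefore draw $T$ from $\pi$, independently of the data.

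*Step 2: LDA on a fixed $T$.* Work in $\mathbb R^T$ with $\|\cdot\|_*=\|\cdot\|_{\Sigma_T}$, so that $\omega\le\sqrt s$. The LDA direction minimizes $\|w\|_{\hat\Sigma_T}$ subject to $w^\top\hat\delta_T=1$.

If $\zeta\le\min(1,\sqrt{\gamma_T})/8$, apply Lemma 5 with the comparison vector $\Sigma_T^{-1}\delta_T/\gamma_T$. It bounds the error by $B(\gamma_T)+C\zeta$. The same bound is trivial if $\zeta>1/8$. If $\zeta>\sqrt{\gamma_T}/8$, it holds because $\hat w^\top\hat\delta_T>0$ makes the error at most $\Phi(3\zeta/2)$. By (5.5), the expected error is at most $B(\gamma_T)+C\sqrt{s/N}$. This proves the theorem when $s=p$.

*Step 3: the quality of $T$.* Suppose that $u'=d_1(1)/(s-2)\in(0,1]$. By interlacing,

$$
\operatorname{tr}M(M+u'I)^{-1}\le1+d_1(u')\le1+d_1(1)/u'=s-1.
$$

Let $w^T$ be the vector supported on $T$ that is closest to $w_0$ in $\|\cdot\|_M$. Lemma 1 with $K=M$ and $x=Mw_0$ gives

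$$
\mathbb E\|w_0-w^T\|_M^2\le w_0^\top\{M-M(M+u'I)^{-1}M\}w_0\le u'\|w_0\|_2^2\le u'/f^2 .
$$

Put $z=f\|w_0-w^T\|_M$. Then $\delta^\top w^T\ge1-2z/f$ and $\|w^T\|_\Sigma\le(1+z)/f$. Hence $\sqrt{\gamma_T}\ge f-z(2+f)$. By (5.4), $\mathbb EB(\gamma_T)\le B(f^2)+C\sqrt{u'}$.

*Step 4: conclusion.* For every $u$ with $d_1(u)\le s-2$, we have shown that the expected error is at most

$$
B(\phi(u))+C\sqrt{\frac{d_1(u)}{s-2}}+C\sqrt{\frac sN}.
$$

For (a), choose $u$ by (5.3) with $\varepsilon/2$ in place of $\varepsilon$. Then $d_1(u)\le C\sqrt{np}/\varepsilon$.

For (b), choose $u$ with $d_1(u)=2n+5$. As a function of $r=x/(4+x)$, the error $B(x)=\Phi(-\sqrt{r/(1-r)})$ is bounded and is Lipschitz in $\log r$. So (5.2) gives $B(\phi(u))\le B(\gamma)+C\,\mathbb E\sin^2\angle(\beta,V)$. ∎

**Proof of Theorem 6.** Put $x=t+\sqrt{1+t^2}$. We have $\hat\delta=\delta+2g/\sqrt n$. Up to factors $1+o_P(1)$,

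$$
\|\hat\delta\|_2^2=4p/n,\qquad\hat\delta^\top\delta=4x\sqrt{p/n},\qquad\|\hat\Sigma\|=p/n.
$$

The top eigenvalue $\hat\eta_1$ of $\hat\Sigma^{tot}_\rho$ is at least $\rho\|\hat\delta\|_2^2$. Hence $\|\hat\Sigma\|/\hat\eta_1\le1/(4\rho)+o_P(1)$, which stays below one. The top eigenvector $\hat u_1$ is proportional to

$$
(I-\hat\Sigma/\hat\eta_1)^{-1}\hat\delta=\hat\delta+z,\qquad\|z\|_2=O_P(\|P\hat\delta\|_2),
$$

where $P$ projects onto the range of $\hat\Sigma$. That range is uniformly distributed, has dimension $n-2$, and is independent of $\hat\delta$. So $\|z\|_2=O_P(1)$.

It follows that $(\hat u_1^\top\hat\delta)^2/\|\hat\delta\|_2^2\to1$ in probability, so RS-ROAD selects $\hat u_1$ with probability tending to one. Since $\|\delta\|_2\to\infty$, it also follows that $\gamma(\hat u_1)\to4x^2$ in probability. On the other hand, $\gamma_s=s\|\delta\|_2^2/p\to4xt$. By (1.1), the ratio in the theorem tends to

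$$
\frac{x^2+x/t}{1+x^2}=\frac12\left(1+\sqrt{1+t^{-2}}\right). \qquad ∎
$$

**Proof of Theorem 7.** All three examples have the form

$$
\delta=\sqrt\gamma\,\xi_1,\qquad\Sigma=\xi_1\xi_1^\top+\Lambda\xi_2\xi_2^\top+D,\qquad\|D\|\to0,\qquad\operatorname{tr}D^2=o(n). \tag{5.7}
$$

Here $\xi_1,\xi_2$ are orthonormal, $D\succeq0$ and $D\xi_1=0$. In (a) and (b), $\Lambda=0$. In (c), $\Lambda\to\infty$ and $D\xi_2=0$.

Express the columns of the centered $n\times p$ data matrix in an orthonormal basis of $\mathbf 1^\perp$, and divide by $\sqrt n$. This gives an $(n-1)\times p$ matrix $Y$, independent of $\hat\mu$. For a fixed unit vector $y$ we have $\hat\Sigma^{tot}_{1/4}=Y^\top Y$ and $\hat\delta=2Y^\top y$. Moreover,

$$
Y=a\xi_1^\top+\sqrt\Lambda\,h_2\xi_2^\top+Z,\qquad a=\tfrac12\sqrt\gamma\,y+h_1,\qquad Z=GD^{1/2}/\sqrt n, \tag{5.8}
$$

where $h_1,h_2\sim N(0,I/n)$ and $G$ are independent.

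*Part I: RS succeeds.* For $K\succeq0$, Bernstein's inequality on a $1/4$-net of the unit sphere gives

$$
\|GKG^\top-(\operatorname{tr}K)I\|=O_P(\sqrt n\|K\|_F+n\|K\|).
$$

Apply this with $K=D$ and $K=D^2$. We obtain $\|ZDZ^\top\|=o_P(1)$ and

$$
YY^\top=\tau I+aa^\top+\Lambda h_2h_2^\top+\Gamma,\qquad\tau=\operatorname{tr}D/n,\qquad\|\Gamma\|=o_P(1).
$$

In probability, $\|a\|_2^2\to1+\gamma/4$, $\|h_2\|_2\to1$ and $a^\top h_2\to0$.

Let $q$ be the first unit eigenvector of $YY^\top$ if $\Lambda=0$, and the second if $\Lambda\to\infty$. Write its eigenvalue as $\tau+\nu$. By Weyl's inequality, $\nu\to1+\gamma/4$ in probability. The eigenvalue equation is

$$
\nu q=(a^\top q)a+\Lambda(h_2^\top q)h_2+\Gamma q .
$$

When $\Lambda\to\infty$, taking the inner product with $h_2$ shows that $\Lambda h_2^\top q=o_P(1)$. In both cases, therefore, $q=a/\|a\|_2+o_P(1)$ after a choice of sign. In particular, $(q^\top y)^2\to\gamma/(4+\gamma)>1/2$.

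An eigenpair $(\hat\eta_j,q_j)$ of $YY^\top$ gives a rotated feature with mean difference $2\hat\eta_j^{1/2}q_j^\top y$ and within-class variance $\hat\eta_j\{1-(q_j^\top y)^2\}$. Also $\sum_j(q_j^\top y)^2=1$. So, with probability tending to one, the feature given by $q$ has the largest absolute $t$-statistic. If $\Lambda=0$, it also has the largest absolute mean difference.

The selected direction is thus a positive multiple of $w=Y^\top q$. It satisfies

$$
w^\top\delta=\sqrt\gamma\,a^\top q,\qquad\|w\|_\Sigma^2=(a^\top q)^2+\Lambda^2(h_2^\top q)^2+q^\top ZDZ^\top q=(a^\top q)^2+o_P(1).
$$

Finally, $w^\top\hat\mu/\|w\|_\Sigma\sim N(0,1/n)$. Hence the expected error tends to $B(\gamma)$.

*Part II: proof of (a).* Take $\xi_1=\mathbf 1/\sqrt p$ and $D=v(I-\xi_1\xi_1^\top)$, where $v=\varepsilon_n\sqrt{n/p}$. Let $\varepsilon_n\to0$ so slowly that $s/(pv)\to0$. Then (5.7) holds. Since $\Sigma\succeq vI$, we have $\gamma_s\le\gamma s/(pv)\to0$.

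*Part III: proof of (b) and (c).* Choose $k\in\{4N,4N+1\}$ with $p-k$ even, and let $J=\{1,\dots,k\}$. Note that $k=o(p)$. Let $\xi_1$ and $\xi_2$ vanish on $J$. Off $J$, give them entries of modulus $(p-k)^{-1/2}$, with constant signs for $\xi_1$ and alternating signs for $\xi_2$.

Put $v=\varepsilon_n\sqrt{n/k}$. Since $N^{3/2}=o(p\sqrt n)$, we can let $\varepsilon_n\to0$ so slowly that $N/(pv)\to0$. Set

$$
D=vI_J+p^{-2}Q.
$$

Here $I_J$ is the coordinate projection onto $J$. In (b), $Q$ projects onto the vectors that vanish on $J$ and are orthogonal to $\xi_1$. In (c), it projects onto those that are also orthogonal to $\xi_2$. In (c) we choose $\Lambda$ so that every diagonal entry of $\Sigma$ equals $v$, which gives $\Lambda\sim pv\to\infty$. Then (5.7) holds in both cases, and Part I applies.

Now use (5.8) with $N$ in place of $n$. With probability tending to one, the $N-1$ singular values of the block of $Y$ with columns in $J$ lie in $[\sqrt v/2,4\sqrt v]$. With probability tending to one we also have, for all $w$,

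$$
\|Yw\|_2\le C_\gamma\|w\|_\Sigma+3(pN)^{-1/2}\|w\|_1, \tag{5.9}
$$

where $C_\gamma$ depends only on $\gamma$. The last term comes from $p^{-2}Q$ and the bound $\|G\|\le3\sqrt p$. We work on these events.

The objective and the equality constraint in (3.1) depend on $w$ only through $Yw$. For each $w$ there is a $w'$ supported on $J$ with $Yw'=Yw$ and $\|w'\|_1\le2\sqrt{k/v}\,\|Yw\|_2$. Since $\hat w_c$ has least $\ell_1$-norm among the minimizers,

$$
\|\hat w_c\|_1\le2\sqrt{k/v}\,\|Y\hat w_c\|_2 .
$$

Substitute (5.9) and use $pv\to\infty$. This gives $\|\hat w_c\|_1\le C_\gamma\sqrt{N/v}\,\|\hat w_c\|_\Sigma$, with a new constant. Hence, for all feasible $c$ at once,

$$
\gamma(\hat w_c)\le\frac{\gamma\,\|\hat w_c\|_1^2}{(p-k)\|\hat w_c\|_\Sigma^2}=O\Big(\frac N{pv}\Big)\to0 .
$$

The conditional error of ROAD is at least $B(\gamma(\hat w_c))$, which tends to $1/2$ uniformly in $c$. ∎
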